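# EVIDENCE-RESPONSIVE GUIDANCE UNDER DDIM: ATTAINABLE LAWS AND THE SIGN OF THE RUNNING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence-responsive guidance sets the scale of classifier-free guidance from the current log-likelihood ratio of the condition. Under unguided DDPM, the likelihood ratio is a martingale. We determine what it can be under guided DDIM, in continuous time with exact scores. For every smooth response, we characterize, up to weak approximation, all joint laws of the evidence at finitely many noise levels that data can produce. There are exactly two constraints: a capacity bound at each level, and a compression budget given by the negative part of the response's inverse-control running cost. When that cost is nonnegative, only one-time marginals are constrained, and every coupling of them occurs. In general, an explicit one-dimensional integral gives the worst-case probability of an output with arbitrarily negative evidence. This probability vanishes if and only if the running cost is nonnegative. The proof shows that ordinary DDIM can simulate Hamiltonian Monte Carlo while revealing almost no information.

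## 1 INTRODUCTION

Classifier-free guidance (CFG) steers a diffusion sampler along the gradient of the conditional evidence $K_t=\log(p_t^c/p_t)$ (Ho & Salimans, 2022). Feedback Guidance (Koulischer et al., 2025) and Online-K (Anonymous, 2026) also use the value of $K_t$ to choose the scale. Under DDPM this value has a direct meaning: $e^{K_t}$ is proportional to the probability that the unguided trajectory ends in class $c$. Such feedback is also run with DDIM (Song et al., 2021), which preserves DDPM's one-time marginals but not its transitions.

Anonymous (2026) shows that a scale $a(K_t)$ is optimal for a stochastic control problem with running cost $(a'+a^2-a)\|\nabla K_t\|^2$. The same cost, accumulated along a trajectory, corrects the density of the deterministic sampler. Jiang & Ma (2026) obtain related formulas for time schedules. These identities are exact, but they contain the unknown trajectory and do not say which behaviors occur. This leads to our question:

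*For a prescribed response, which evidence processes can DDIM produce, and what does the inverse-control cost guarantee about them?*

For DDPM, martingale arguments give guarantees for general data (Azangulov et al., 2026; Li & Jiao, 2025). Li & Chen (2024) and Khilar (2026) analyze when the reverse SDE commits to a class, and the latter notes that the probability-flow ODE has a different joint law. Results for guided DDIM use mixture or support assumptions (Wu et al., 2024; Chidambaram et al., 2024; Cao et al., 2026). None of these works gives a converse showing that its guarantees are the only ones.

We make three contributions. First, we classify the attainable evidence laws for every smooth response (Theorem 1). Second, we derive exact worst-case terminal tails and a necessary and sufficient condition for those tails to vanish uniformly over data (Theorem 4). Third, we prove the simulation results behind the converse: isotropic diffusion simulates matrix-valued noise schedules, and those schedules simulate Hamiltonian dynamics.

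## 2 Background on diffusion sampling and conditional evidence

### 2.1 Sampling dynamics

Generation time runs from pure noise at $t=-\infty$ to data at $t=0$. Let $p$ and $p^c$ be the unconditional and conditional densities on $\mathbb R^d$. Let $p_t$ be the density of $e^tY+\sqrt{1-e^{2t}}\,G$, where $Y\sim p$ and $G$ is independent with standard Gaussian density $\gamma$. Define $p_t^c$ likewise, and set

$$q_t=p_t/\gamma,\qquad q_t^c=p_t^c/\gamma,\qquad L_t=e^{K_t}=p_t^c/p_t .$$

Fix a compact interval $I\subset(0,\infty)$ with $1$ in its interior. We call the pair $(p,p^c)$ *regular* if the following hold:

- The densities are positive and smooth in $(t,x)$.
- The ratio $L_0$, and hence every $L_t$, takes values in $I$.
- For some $C$, $\|\nabla\log q_t(0)\|+\sup_x\|\nabla^2\log q_t(x)\|\le Ce^t$, and likewise for $q_t^c$.

The first and third conditions hold for any compactly supported law convolved with an isotropic Gaussian. The second lets us regard $c$ as a class of prior probability $1/\max I$.

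A *response* is a smooth function $a:\mathbb R\to\mathbb R$. Guided DDIM is

$$\dot X_t=\nabla\log q_t(X_t)+a(K_t(X_t))\nabla K_t(X_t),\qquad X_{-\infty}\sim\gamma. \tag{1}$$

Write $\rho_t$ for its density. The reference process $Z_t$ is unguided DDPM, the time reversal of Ornstein–Uhlenbeck noising. Along it, $L_t(Z_t)$ is a martingale of mean one.

### 2.2 The running cost

Set $\psi(z)=\int_0^z a$ and define

$$R=a'+a^2-a,\qquad h(u)=e^{\psi(\log u)},\qquad\text{so that}\quad u^2h''(u)=h(u)R(\log u). \tag{2}$$

Thus the running cost is nonnegative exactly where $h$ is convex. Constant-scale CFG has $h(u)=u^w$. With $x_-=\max(-x,0)$, let $\chi\ge0$ be the convex function satisfying

$$\chi''=(h'')_-,\qquad \chi(1)=\chi'(1)=0. \tag{3}$$

### 2.3 Problem formulation

Given a regular pair and checkpoints $t_1<\dots<t_n=0$, put

$$U_i=L_{t_i}(Z_{t_i}),\qquad V_i=L_{t_i}(X_{t_i}).$$

Its *profile* is the pair of laws of $U=(U_i)$ and $V=(V_i)$ on $I^n$. A pair of laws is *attainable* if it is a weak limit of profiles. The response, $I$ and $n$ are fixed, while the dimension, data and checkpoints may vary. We seek all attainable pairs.

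## 3 A characterization of DDIM evidence

**Theorem 1 (Attainable evidence laws).** *The laws of $U$ and $V$ form an attainable pair if and only if $U$ is a martingale of mean one and $V$ can be coupled with random variables $1\ge\theta_1\ge\dots\ge\theta_n\ge0$ such that, for every $i$ and every Borel set $A\subset I$,*

$$\mathbb E[\theta_i;\,V_i\in A]\le\mathbb E[h(U_i);\,U_i\in A], \tag{4}$$

$$\mathbb E[1-\theta_i]\le\mathbb E\,\chi(U_i). \tag{5}$$

The measure $h(L_t)p_t$ acts as a capacity, and a unit of sample mass occupies at least $\theta_i$ units of it. Inequality (4) says that the samples must fit. Inequality (5) limits how far negative running cost can compress them. Subject to these two rules, DDIM can move samples between evidence levels in any way.

**Corollary 2 (Nonnegative cost).** *If $h$ is convex on $I$, a pair is attainable if and only if $U$ is a martingale of mean one and*

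$$\operatorname{Law}(V_i)\le h\cdot\operatorname{Law}(U_i)\quad\text{for every }i.$$

*For unguided DDIM, the attainable laws of $V$ are exactly those whose marginals have mean one and increase in convex order.*

Processes with marginals increasing in convex order are called peacocks (Hirsch et al., 2011). Thus unguided DDPM produces the martingales, while unguided DDIM produces all peacocks.

**What the sampler changes.** Consider a class of prior $1/2$, whose posterior probability is $L_t/2$. Let $U_1=\dots=U_n$ and $V_1$ be uniform on $\{2\varepsilon,2-2\varepsilon\}$, and let $V_{i+1}=2-V_i$. This pair is attainable. On one data distribution, the DDPM posterior keeps the same confident value at all checkpoints. The DDIM posterior alternates between $\varepsilon$ and $1-\varepsilon$.

**What guidance cannot restore.** For guided DDPM with $a\ge1$, the process $e^{-K_t}$ is a supermartingale (Azangulov et al., 2026). Hence

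$$\mathbb P(\inf_tK_t\le-k)\le e^{-k}. \tag{6}$$

For DDIM with convex $h$, take $U$ constant in $i$ with an atom below $e^{-k}$. Take the $V_i$ independent, with law proportional to $h\cdot\operatorname{Law}(U_1)$. Since $\mathbb Eh(U_1)\ge1$, Corollary 2 applies. As $n$ grows, the probability in (6) tends to one. This includes CFG at every scale $w\ge1$.

**Structure of the proof.** Necessity follows from the transport identity of Anonymous (2026), as shown in Appendix A. Sufficiency has three steps. Appendix B realizes (4)–(5) by a finite game of splitting and mixing cells. Appendix C implements the game by deterministic denoising with a matrix-valued noise schedule. Appendix D embeds such schedules in the isotropic sampler (1). Appendix E proves the corollaries and Theorem 4.

## 4 The terminal distribution

**Corollary 3 (Terminal laws).** *For $n=1$, a pair is attainable if and only if $\mathbb EU=1$ and the positive part of $\operatorname{Law}(V)-h\cdot\operatorname{Law}(U)$ has mass at most $\mathbb E\chi(U)$. Consequently, for $x\in I$ with $x>\min I$,*

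$$\sup_{(p,p^c)}\mathbb P\big(L_0(X_0)<x\big)=\min\Big\{1,\ \sup_U\mathbb E\big[h(U)\mathbf 1_{\{U<x\}}+\chi(U)\big]\Big\}, \tag{7}$$

*where the suprema run over regular pairs and over $I$-valued variables of mean one.*

The inner supremum is the value at $1$ of the least concave majorant of $h\mathbf 1_{\{u<x\}}+\chi$. A worst case over data in all dimensions therefore reduces to a one-dimensional calculation.

Now let $I$ vary. Define $F(k)$ as the supremum of $\mathbb P(K_0(X_0)<-k)$ over all intervals and regular pairs, and set

$$B[a]=\int_{\mathbb R}e^{\psi(z)-\max(z,0)}\,R(z)_-\,dz\in[0,\infty]. \tag{8}$$

**Theorem 4 (Exact failure budget).** *For every response and every $k>0$,*

$$\min\{1,B[a]\}\le F(k)\le B[a]+\sup_{z<-k}e^{\psi(z)}.$$

*Suppose $\psi(z)\to-\infty$ as $z\to-\infty$, as holds when $a\ge1$. Then*

$$\lim_{k\to\infty}F(k)=\min\{1,B[a]\}.$$

*In particular, $F(k)\to0$ if and only if $R\ge0$ everywhere.*

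Every response is optimal for some running cost, so inverse optimality alone does not distinguish policies. Theorem 4 shows that the sign of the cost does. This parallels the link between optimality and robustness in linear control (Kalman, 1964).

## 5 From characterization to guidance design

### 5.1 Responses with a uniform guarantee

Online-K uses $a(z)=1+\lambda\,\mathrm{sigmoid}(g(z-\kappa))$ with $\lambda,g>0$. Since $a\ge1$ and $a'\ge0$, its budget is zero and $F(k)\le e^{-k}$.

A response may also decrease, provided $a'\ge-a(a-1)$. The Feedback Guidance rule $a(z)=(1-ce^{-z})^{-1}$ satisfies this with equality on $z>\log c$. It withdraws guidance at the fastest rate compatible with a uniform DDIM guarantee.

### 5.2 Guiding only while evidence is low

A natural alternative is to guide strongly until the evidence becomes positive. Let $a=3$ on $z\le0$ and $a=1$ on $z\ge0.2$, with a smooth monotone transition. Take a class of prior $1/10$, so that $I=[\delta,10]$.

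Here $h'(1)=3$ and $h'(e^{0.2})\le e^{0.4}$. Therefore

$$\chi(10)\ge(3-e^{0.4})(10-e^{0.2})>13.$$

For small $\delta$, the mean-one law on $\{\delta,10\}$ has $\mathbb E\chi(U)>1$. By (7), for every $k$ there are data on which DDIM ends with evidence below $-k$ with probability arbitrarily close to one. Under DDPM, the same policy satisfies (6) on all data.

## 6 Conclusion and Limitations

A capacity bound and a compression budget describe all evidence laws of DDIM under a smooth response. They show which stochastic guarantees survive deterministic sampling, and they give the inverse-control cost an exact operational meaning.

The results concern exact scores, exact evidence and continuous time. They are worst-case statements and do not predict behavior on a particular dataset. The construction gives no dimension bound, and it chooses the checkpoints together with the data. We do not classify prescribed checkpoints, explicitly time-dependent responses, or intermediate sampler stochasticity.

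## REFERENCES

Anonymous. Classifier-free guidance from DDPM to DDIM: Inverse optimal control and terminal laws. Submitted to ICLR 2027, 2026.

I. Azangulov, P. Potaptchik, Q. Li, E. Aamari, G. Deligiannidis, and J. Rousseau. Adaptive diffusion guidance via stochastic optimal control. *AISTATS*, 2026.

R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. *NeurIPS*, 2024.

S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. *Physics Letters B*, 195, 1987.

F. Hirsch, C. Profeta, B. Roynette, and M. Yor. *Peacocks and Associated Martingales, with Explicit Constructions*. Springer, 2011.

J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

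E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86, 1964.

S. C. Khilar. When does a diffusion model decide what to draw? arXiv:2610.05645, 2026.

F. Koulischer, F. Handke, J. Deleu, T. Demeester, and L. Ambrogioni. Feedback guidance of diffusion models. *NeurIPS*, 2025.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

G. Li and Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. *ICML*, 2025.

M. Li and S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.

E. G. Mishchenko and P. F. Pshenichka. Reversible temperature exchange upon thermal contact. *American Journal of Physics*, 85, 2017.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

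V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

L. Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22, 1994.

Y. Wu, M. Chen, Z. Li, M. Wang, and Y. Wei. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. *ICML*, 2024.

## A TRANSPORT, NECESSITY, AND INITIALIZATION

### A.1 The transport identity

For a regular pair, $K_t$ is bounded and its Hessian is $O(e^t)$. Taylor's formula then gives $E_t:=\|\nabla K_t\|^2=O(e^t)$, uniformly in $x$. The field in (1) thus has Lipschitz constant and value at the origin of order $e^t$. Its flow from $-\infty$ is a $C^1$ diffeomorphism.

We recall the calculation in Theorem 7 of Anonymous (2026). Put $H_t=\operatorname{div}(p_t\nabla K_t)/p_t$. The continuity equations for $p_t$, $p_t^c$ and $\rho_t$ give, along (1),

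$$\frac{d}{dt}K_t=-H_t+(a-1)E_t,\qquad \frac d{dt}\log\frac{\rho_t}{p_t}=-aH_t-a'E_t.$$

Both $K_t$ and $\log(\rho_t/p_t)$ tend to zero at $-\infty$. Hence

$$\rho_t\,e^{\Lambda_t}=h(L_t)\,p_t,\qquad \Lambda_t=\int_{-\infty}^tR(K_s)E_s\,ds, \tag{A.1}$$

where the integral follows the trajectory through the point in question.

Along the reference process, $dL_t=\sqrt2\,\nabla L_t\cdot dW_t$. For $f\in C^2(I)$, Itô's formula gives

$$\int f(L_t)p_t-f(1)=\int_{-\infty}^t\!\int f''(L_s)L_s^2E_s\,p_s\,ds. \tag{A.2}$$

### A.2 Necessity in Theorem 1

Take $\theta_i=\inf_{s\le t_i}e^{\Lambda_s}$. These variables lie in $[0,1]$ and are nonincreasing in $i$. Since $\theta_i\le e^{\Lambda_{t_i}}$, identity (A.1) gives (4). Also,

$$1-\theta_i\le\int_{-\infty}^{t_i}e^{\Lambda_s}R(K_s)_-E_s\,ds.$$

By (A.1) and (2), the expectation of the right side is $\int_{-\infty}^{t_i}\int\chi''(L_s)L_s^2E_sp_s\,ds$. By (A.2), this equals $\mathbb E\chi(U_i)$, which proves (5).

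The martingale property, (4) and (5) can all be tested against continuous functions. The laws of $(V,\theta)$ live on a compact set. Passing to a subsequence shows that the conditions survive weak limits. $\square$

### A.3 Starting at a finite noise level

**Lemma 5.** *There is a constant $C$, depending only on $a$ and $I$, such that*

$$\operatorname{TV}(\rho_t,p_t)\le C\|L_t-1\|_{L^2(p_t)}.$$

*Proof.* Let $\tau_t=\int_{-\infty}^tE_s(X_s)\,ds$, so $|\Lambda_t|\le C\tau_t$. By (A.1), $\rho_s\le Cp_s$ wherever $\tau_s\le1$. Applying (A.2) with $f(u)=(u-1)^2$ gives

$$\mathbb E\min(\tau_t,1)=\int_{-\infty}^t\mathbb E[E_s(X_s);\tau_s<1]\,ds\le C\|L_t-1\|^2_{L^2(p_t)}.$$

Moreover, $|\log(\rho_t/p_t)|\le C\tau_t+C|L_t-1|$. Therefore

$$\operatorname{TV}(\rho_t,p_t)\le\mathbb E\min\{1,|\log(\rho_t/p_t)(X_t)|\}\le C\,\mathbb E\min(\tau_t,1)+C\int|L_t-1|\,p_t.$$

Since $L_t$ is bounded, the claim follows. $\square$

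## B A FINITE GAME

### B.1 Rules

Take a probability space $(\Omega,P)$ and an $I$-valued variable $u$ of mean one. A *cell* $c$ is a set of positive probability. Its value and weight are

$$u(c)=\mathbb E[u\mid c],\qquad \lambda(c)=P(c)\,h(u(c)).$$

The weight of a union of current cells is the sum of their weights.

A game starts with the single cell $\Omega$, which contains a particle. It applies a fixed finite sequence of moves of two kinds.

- **Split.** Divide one cell into two. If the particle was in it, the particle chooses between them in proportion to their weights.
- **Mix.** Select two cells. If the particle is in either, it chooses between them in proportion to their weights.

There are $n$ checkpoints, the last at the end. At checkpoint $i$, let $U_i$ be the value of the cell containing a fixed sample $\omega\sim P$. Let $V_i$ be the value of the particle's cell. These define the profile of the game.

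We use $\Omega=\Omega'\times[0,1]$ with a product measure, where $u$ depends only on the first factor. Cells are products of events and intervals. Splitting the interval changes no value, and we call such a split *neutral*.

### B.2 Moving the particle

The next lemma uses the principle of countercurrent heat exchange (see Mishchenko & Pshenichka, 2017).

**Lemma 6.** *Let $(T_\ell)$ and $(T'_\ell)$ each be a finite family of disjoint unions of cells, with $\lambda(T_\ell)=\lambda(T_\ell')$. For every $\varepsilon>0$, there is a sequence of neutral splits and mixes such that the probability of starting in some $T_\ell$ and ending outside $T'_\ell$ is at most $\varepsilon$.*

*Proof.* There are finitely many cells, say $C$, so the particle's law is at most $M\lambda$ for some $M$. Neutral splits and mixes preserve $\lambda$, and hence this bound.

Cut every cell into pieces of weight $\alpha$ and a remainder of smaller weight. Each of $T_\ell$ and $T_\ell'$ contains at least $\lambda(T_\ell)/\alpha-C$ pieces. Some permutation of the pieces therefore carries each $T_\ell$, apart from weight at most $C\alpha$, into $T'_\ell$. Fix $\alpha$ so small that the exceptions have probability at most $\varepsilon/2$. It remains to implement one transposition with arbitrarily small error.

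Cut the two pieces into equal cells $A_1,\dots,A_N$ and $B_1,\dots,B_N$, using the same $N$ for all pieces. Mix the pairs $(A_i,B_j)$ in lexicographic order. After the mix $(i,j)$, the particle next takes part in $(i,j+1)$ or $(i+1,j)$, each with probability $1/2$.

A particle starting in $A_i$ enters at $(i,1)$. It ends in the second piece if it makes $N-i+1$ steps in the first index before $N$ steps in the second. By Hoeffding's inequality, this fails with probability at most $e^{-i^2/(4N)}$. The case of a particle starting in $B_j$ is symmetric. The transposition thus fails with probability at most

$$\frac{2M\alpha}{N}\sum_{i\ge1}e^{-i^2/(4N)}=O(N^{-1/2}).$$

Take $N$ large. $\square$

### B.3 Realizing the two constraints

**Proposition 7.** *Every pair satisfying the conditions of Theorem 1 is a weak limit of game profiles.*

*Proof.* Fix $\varepsilon\in(0,1)$ and write $G_i=\mathbb E\chi(U_i)$.

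**Step 1: a finite martingale.** Partition $I$ into finitely many intervals $J$ of length at most $\varepsilon$. Replace $U_i$ by its conditional mean $U_i'$ given the intervals containing $U_1,\dots,U_i$. This is a martingale for a finite filtration, and $U_i'$ lies in the same interval as $U_i$. For a fine enough partition, $h(U'_i)\ge(1-\varepsilon)h(U_i)$, and $\mathbb E\chi(U_i')>(1-\varepsilon)G_i$ whenever $G_i>0$.

With probability $\varepsilon$, decided independently at the first step, replace the whole path by a constant path. Draw its value from a finitely supported law of mean one that charges every $J$. Call the resulting martingale $U''$. There is $\zeta>0$, with $2\zeta\le\min(\varepsilon,\min_Ih)$, such that for all $i$ and $J$,

$$\mathbb E[h(U_i'');U_i''\in J]\ge(1-\varepsilon)^2\,\mathbb E[h(U_i);U_i\in J]+\zeta. \tag{B.1}$$

Also, $\mathbb E\chi(U_i'')>(1-\varepsilon)^2G_i$ whenever $G_i>0$.

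**Step 2: small increments.** Before revealing the atom of the filtration at step $i$, reveal many conditionally independent reports of it. Each report equals the true atom with probability $\Delta$ and is uniform on the atoms otherwise. This gives a finite filtration $(\mathcal F_j)$ and a martingale $N_j$, with $N_0=1$ and $N_{j_i}=U_i''$ at certain indices $j_i$.

Each report changes $N$ by $O(\Delta)$. With enough reports, the $n$ exact revelations have arbitrarily small variance. Let $v_j=\operatorname{Var}(N_j\mid\mathcal F_{j-1})$, so that $\sum_j\mathbb Ev_j\le|I|^2$.

For $f=h$ and $f=\chi$, Taylor's formula shows that the conditional mean increment of $f(N_j)$ is $\tfrac12f''(N_{j-1})v_j$, up to errors whose total $L^1$ norm is arbitrarily small. Since $\chi''=(h'')_-$, the left side below can be made arbitrarily close to $\mathbb E\chi(U''_i)$. We may therefore arrange that, for every $i$,

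$$\sum_{j\le j_i}\mathbb E\Big(h(N_{j-1})-\mathbb E[h(N_j)\mid\mathcal F_{j-1}]\Big)_+\ge(1-\varepsilon)^2G_i. \tag{B.2}$$

When $G_i=0$, this is automatic. Let $\Omega'$ carry this filtration, and take $u=N_{j_n}$.

**Step 3: territories.** A *label* $\ell=(J_1,\dots,J_n)$ is a sequence of intervals with

$$\nu_\ell=\mathbb P(V\in J_1\times\dots\times J_n)>0.$$

Let $\theta_i(\ell)$ be the mean of $\theta_i$ conditional on this event. Set $\theta_0(\ell)=1$ and $\theta_{n+1}(\ell)=0$, and interpolate linearly in $s\in[0,n+1]$. Define the nonincreasing functions

$$w_\ell(s)=\nu_\ell\big[(1-\varepsilon)^2\theta_s(\ell)+\zeta\big],\qquad W(s)=\sum_\ell w_\ell(s).$$

We maintain a parameter $s$ and disjoint unions of cells $T_\ell$, called territories, such that

$$\lambda(T_\ell)=w_\ell(s),\qquad \text{total weight}\ge W(s)+\zeta. \tag{B.3}$$

Initially $s=0$, the total weight is one, and neutral splits create the territories. The particle lands in $T_\ell$ with probability $w_\ell(0)\ge(1-\varepsilon)^2\nu_\ell$.

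Whenever we relocate the territories, we use Lemma 6, with error $\varepsilon2^{-k}$ on the $k$th occasion. Outside an event of probability $\varepsilon$, the particle then follows its territory throughout the game.

**Step 4: revealing information.** To pass from $\mathcal F_{j-1}$ to $\mathcal F_j$, first split all cells neutrally into *blocks* of weight at most $\zeta\min_\ell\nu_\ell$. Process the blocks one at a time.

Consider a block of weight $b$. Splitting any of its cells according to $\mathcal F_j$ multiplies that cell's weight by

$$\kappa=\mathbb E[h(N_j)\mid\mathcal F_{j-1}]\big/h(N_{j-1}),$$

which is constant on the block. If $\kappa\ge1$, put $s'=s$ and $b_\ell=0$. If $\kappa<1$, let $s'$ be the largest point of $[s,n+1]$ with $W(s)-W(s')\le(1-\kappa)b$, and put

$$b_\ell=\frac{w_\ell(s)-w_\ell(s')}{1-\kappa}.$$

Relocate the territories so that $T_\ell$ has weight $b_\ell$ inside the block. This is possible because $\sum_\ell b_\ell\le b\le\min_\ell w_\ell(s)$, while the weight outside the block is at least $W(s)$.

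Now split every cell of the block according to $\mathcal F_j$, using successive binary splits. The particle stays in its territory, whose weight becomes $w_\ell(s')$. Replace $s$ by $s'$.

Condition (B.3) persists. This is clear if $\kappa\ge1$. If $\kappa<1$ and $s'<n+1$, the total weight and $W$ fall by the same amount. If $s'=n+1$, then $W=\zeta$, while the total weight is at least $\min_Ih\ge2\zeta$.

**Step 5: checkpoints.** After $\mathcal F_{j_i}$ has been revealed, either $s=n+1$, or $W(0)-W(s)$ equals the left side of (B.2). By (5), $W(0)-W(i)\le(1-\varepsilon)^2G_i$. In both cases $W(s)\le W(i)$. Since each $w_\ell$ is nonincreasing, it follows that $w_\ell(s)\le w_\ell(i)$ for every $\ell$.

By (4) and (B.1), for every interval $J$,

$$\sum_{\ell:\,J_i=J}w_\ell(s)\le(1-\varepsilon)^2\,\mathbb E[\theta_i;V_i\in J]+\zeta\le\mathbb E[h(U_i'');U_i''\in J].$$

The right side is the weight of the cells with value in $J$. We can therefore relocate every $T_\ell$ into cells whose values lie in the $i$th interval of $\ell$. Place checkpoint $i$ here, adding a neutral split if needed to keep checkpoints distinct.

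The reference values at the checkpoints are $U''$. The particle's sequence of intervals has law within $3\varepsilon$ of $(\nu_\ell)$ in total variation. Let $\varepsilon\to0$. $\square$

## C SIMULATION BY MATRIX-VALUED NOISE

### C.1 Schedules and programs

Take finitely many indices $\omega$, with probabilities $p_\omega$, values $u_\omega\in I$ of mean one, and centers $\mu_\omega\in\mathbb R^m$. For a positive definite matrix $S$, define

$$\pi_S=\sum_\omega p_\omega\mathcal N(\mu_\omega,S),\qquad L_S=\frac1{\pi_S}\sum_\omega p_\omega u_\omega\mathcal N(\mu_\omega,S),\qquad g_S=\nabla\log\big(\pi_Sh(L_S)\big).$$

Explicitly,

$$g_S(z)=S^{-1}\big((1-a)\bar\mu+a\bar\mu^c-z\big).$$

Here $a=a(\log L_S(z))$, and $\bar\mu,\bar\mu^c$ are the posterior means of $\mu_\omega$ under the weights $p_\omega$ and $p_\omega u_\omega$. This field is smooth in $(S,z)$. It is globally Lipschitz in $z$, locally uniformly in $S$.

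A *schedule* is a Lipschitz path $S(s)\succ0$ on a compact interval, with $\dot S\preceq0$. Its sampler is

$$\dot z=-\tfrac12\dot S\,g_S(z),\qquad z(0)\sim\pi_{S(0)}. \tag{C.1}$$

Its reference process is $\mu_\omega$ plus an independent centered Gaussian process with covariance $S(\max(s,s'))$. Evaluating $L_S$ along both processes at checkpoints defines a profile.

Profiles are unchanged by reparametrization. By Grönwall's inequality, they are continuous under uniform convergence of $S$ together with $L^1$ convergence of $\dot S$.

A *program* starts from $\pi_{S(0)}$ and performs finitely many steps of three kinds, each along a fixed unit vector $v$.

- **Denoise.** Follow (C.1) with $\dot S=-vv^\top$ for a given time.
- **Resample.** Keep $S$ fixed and redraw $z$ on the line $z+\mathbb Rv$, with density proportional to $\pi_Sh(L_S)$.
- **Hamiltonian step.** Keep $S$ fixed, draw an independent $\xi\sim\mathcal N(0,1)$, and follow $\dot z=\xi v$, $\dot\xi=v\cdot g_S(z)$ for a time $\vartheta$.

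The reference process of a program is determined by its path $S$, as above. From now on, a profile also records the law of the likelihood ratio at the start. Every approximation below includes that law.

### C.2 Games as programs

**Lemma 8.** *Every game profile is a limit of profiles of programs with denoising and resampling steps. The starting likelihood ratios converge to one.*

*Proof.* Let the indices $\omega$ be the final cells, and suppose there are $m$ splits. Let coordinate $j$ of $\mu_\omega\in\{0,1\}^m$ indicate whether $\omega$ lies in the second part of split $j$.

After $j$ splits, the first $j$ coordinates are constant on each cell; call them its *code*. Each split appends a zero to the old codes and creates one code ending in one. By induction, the $j+1$ codes are affinely independent.

After $j$ splits, use the diagonal matrix $S$ whose first $j$ entries are $\sigma^2$ and whose other entries are $\sigma^{-2}$. Implement a mix by resampling along the difference of the two codes. Implement split $j$ by denoising coordinate $j$ from variance $\sigma^{-2}$ to $\sigma^2$, then resampling along that coordinate. The denoising moves only coordinate $j$, so it does not alter the line used in this resampling.

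Let $\sigma\to0$. The unrevealed coordinates have not moved and are $O_P(\sigma^{-1})$. They multiply the relative weights of the indices by $1+O_P(\sigma)$. In particular, the starting likelihood ratio tends to one.

We claim inductively that the revealed coordinates lie within $O_P(\sigma)$ of a code, and that the corresponding cell follows the game in the limit.

On a resampling line, $\pi_S$ is a mixture of one-dimensional Gaussians of standard deviation $\sigma$. Cell $c$ has weight proportional to

$$P(c)\,e^{-d_c^2/(2\sigma^2)}\,(1+o_P(1)),$$

where $d_c$ is the distance from its code to the line in the revealed coordinates.

If the particle is in one of the two cells being mixed or just created, their distances are equal and $O_P(\sigma)$. Otherwise, its own cell has distance $O_P(\sigma)$. In both cases, affine independence keeps every other distance bounded away from zero.

The factor $h(L_S)$ is bounded above and below. It equals $h(u(c))+o_P(1)$ within $O_P(\sigma)$ of the code of $c$. The new cell is therefore chosen in proportion to $\lambda$ in the limit, which proves the claim.

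The reference process also lies within $O_P(\sigma)$ of the code of its cell. Hence both laws in the profile converge. $\square$

**Lemma 9.** *Resampling steps can be replaced by Hamiltonian steps, with an arbitrarily small change in the profile.*

*Proof.* This is Hamiltonian Monte Carlo on a line (Duane et al., 1987). The flow preserves energy and area, so the step preserves the density proportional to $\pi_Sh(L_S)$ on each line.

Choose $\vartheta$ with $\vartheta^2\operatorname{Lip}(g_S)\le1$. The derivative $D$ of the position with respect to the initial momentum satisfies

$$D(0)=0,\qquad D'(0)=1,\qquad |D''|\le\operatorname{Lip}(g_S)|D|.$$

Hence $D(\vartheta)\in[\vartheta/2,2\vartheta]$, and the step has an everywhere positive transition density on the line.

A kernel with a positive transition density and an invariant probability law converges to that law in total variation from every starting point (Tierney, 1994). Replace the resampling steps in order by sufficiently many Hamiltonian steps, using dominated convergence. $\square$

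### C.3 Noise as momentum

**Lemma 10.** *The profile of a program with denoising and Hamiltonian steps is a limit of profiles of schedules satisfying $\dot S=-bb^\top$, where $b$ is a piecewise continuous vector.*

*Proof.* For the $l$th Hamiltonian step, with direction $v_l$ and duration $\vartheta_l$, add a coordinate $x_l$ with unit vector $\mathbf e_l$. All centers vanish in this coordinate. For $\delta>0$, put $T_l=\vartheta_l/\delta$ and

$$b_l(\tau)=\delta v_l-e^{-\tau}\mathbf e_l,\qquad Q_l(\tau)=e^{-2T_l}\mathbf e_l\mathbf e_l^\top+2\int_\tau^{T_l}b_l(s)b_l(s)^\top ds .$$

Use the covariance $(S\oplus0)+\sum_lQ_l(\tau_l)$. The clock $\tau_l$ stays at zero before step $l$, runs to $T_l$ during it, and then stops.

Given $\omega$, the variables $\xi_l=e^{\tau_l}x_l$ are independent standard Gaussians under this mixture, and

$$\operatorname{Cov}(z,\xi_l\mid\omega)=-\alpha_lv_l,\qquad \alpha_l=2\delta(1-e^{\tau_l-T_l}).$$

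Thus the $\xi_l$ are independent of $(\omega,\hat z)$, where $\hat z=z+\sum_l\alpha_l\xi_lv_l$. Since $\delta^2T_l=O(\delta)$, the conditional covariance of $\hat z$ is $\hat S=S+O(\delta)$.

The likelihood ratio is therefore $L_{\hat S}(\hat z)$. With $\hat g=g_{\hat S}(\hat z)$, the guided score has $z$-component $\hat g$ and $x_l$-component $e^{\tau_l}(\alpha_lv_l\cdot\hat g-\xi_l)$.

During step $l$, the velocity in (C.1) is $b_l$ times its inner product with this score. That inner product is

$$\xi_l-\delta(1-2e^{\tau_l-T_l})\,v_l\cdot\hat g .$$

In differentiating $\xi_l=e^{\tau_l}x_l$, the two terms proportional to $\xi_l$ cancel. In the slow time $s=\delta\tau_l\in[0,\vartheta_l]$, we obtain exactly

$$\frac{d\xi_l}{ds}=\big(1-2e^{(s-\vartheta_l)/\delta}\big)\,v_l\cdot\hat g,\qquad \frac{dz}{ds}=\Big(\xi_l-\delta\frac{d\xi_l}{ds}\Big)v_l. \tag{C.2}$$

The other momenta are constant. During denoising steps, all momenta are constant and $z$ follows (C.1) with $\hat g$ in place of $g_S$.

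The exponential in (C.2) has integral at most $\delta$. Grönwall's inequality therefore gives convergence to the program as $\delta\to0$, locally uniformly in the initial values. The initial momenta are independent standard Gaussians, independent of $\hat z$, as the program requires. The reference laws converge because $\hat S\to S$ and $\hat z-z=O_P(\delta)$. $\square$

## D SIMULATION BY ISOTROPIC NOISE

**Proposition 11.** *The profile of any schedule in Lemma 10 is a limit of profiles of regular pairs, with (1) started from $p_{t_*}$ at a finite time $t_*$.*

We prove this in three approximations, fixing each before making the next.

### D.1 Exponential schedules

Approximate $b$ in $L^2$ by step functions, keeping the final covariance fixed and placing breakpoints at the checkpoints. After the last checkpoint, append small denoising segments whose directions span $\mathbb R^m$. After reparametrization,

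$$S(s)=\Sigma+\sum_{k=1}^N(1-f_k(s))\,b_kb_k^\top,\qquad f_k(s)=\min\{1,(s-k+1)_+\},$$

where $\Sigma\succ0$ and the matrix $A=(b_1,\dots,b_N)$ is surjective.

For an integer $M\ge2$, take the distinct even integers $r_k=2M^{N-k}$. Replace $f_k$ by $\tilde f_k=1-e^{-2r_kt}$, parametrized by $s=\sum_k\tilde f_k$.

At every $t$ and for every $k<N$, either $r_kt\ge\sqrt M$ or $r_{k+1}t\le1/\sqrt M$. Hence $\tilde f_k\to f_k$ uniformly in $s$ as $M\to\infty$.

Each derivative $\tilde f'_k$ lies in $[0,1]$ and has total integral one, and its integral over $[k-1,k]$ tends to one. So the derivatives converge in $L^1$. It therefore suffices to treat

$$S(t)=\Sigma+AD_tA^\top,\qquad D_t=\operatorname{diag}(e^{-2r_kt}),\qquad 0\le t\le T,$$

where $T$ is the last checkpoint.

### D.2 Coordinatewise noise

Let $A^+$ be a right inverse of $A$, and let $\Pi$ project orthogonally onto $\ker A$. With independent standard Gaussians $G,G'$, define

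$$\Theta=A^+(\mu_\omega+\Sigma^{1/2}G)+\sqrt\beta\,\Pi G'\in\mathbb R^N .$$

Observe $y=\Theta+\mathcal N(0,D_t)$. Let $\bar\Theta_t^a(y)$ combine the unconditional and conditional posterior means of $\Theta$ with coefficients $1-a$ and $a$. Writing $\Gamma=\operatorname{diag}(r_k)$, the sampler (C.1) for this mixture is

$$\dot y=\Gamma\big(\bar\Theta^a_t(y)-y\big). \tag{D.1}$$

Given $\omega$, the covariance of $y$ is $C_t+\beta\Pi$, where $C_t\succ0$ and $AC_tA^\top=S(t)$. Block inversion gives, uniformly on $[0,T]$,

$$(C_t+\beta\Pi)^{-1}=A^\top S(t)^{-1}A+O(\beta^{-1}).$$

The drift has linear growth uniformly in $\beta$, so $\sup_t\|y_t\|=O_P(\sqrt\beta)$. Consequently, up to errors $O_P(\beta^{-1/2})$, the posterior weights of $\omega$ are those given $z=Ay$, and the guided score is $A^\top g_{S(t)}(z)$.

Thus $z$ satisfies (C.1) up to a vanishing error. Its initial and reference laws are exactly the required ones. The profiles converge as $\beta\to\infty$.

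Next, for each $\omega$, condition $\Theta$ on a large cube. As the cube grows, the initial and reference laws converge in total variation. The likelihood ratio and the field in (D.1) converge locally uniformly, and the limiting field is Lipschitz. The profiles therefore converge again.

Translating $\Theta$ changes no profile. We may thus assume that $\Theta$ is bounded and that all its coordinates are at least one.

### D.3 Hermite statistics

This step uses local asymptotic normality (Le Cam, 1986). We keep the shifted clock, so the data sit at time $T$.

Let $\mathsf H=(\mathsf H_1,\dots,\mathsf H_N)$ be the orthonormal Hermite polynomials of degrees $r_k$. Under the standard Gaussian law,

$$\mathbb E\mathsf H=0,\qquad \mathbb E\mathsf H\mathsf H^\top=\mathrm{Id},\qquad \mathbb E\mathsf H'\mathsf H'^\top=\Gamma.$$

Put $\Theta^t=e^{\Gamma t}\Theta$. For $x\in\mathbb R^d$ and $t\le T$, define

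$$q_t(x\mid\Theta)=\prod_{i=1}^d\Big(1+d^{-1/2}\langle\Theta^t,\mathsf H(x_i)\rangle\Big),$$

$$q_t(x)=\mathbb E\,q_t(x\mid\Theta),\qquad q_t^c(x)=\mathbb E[u_\omega\,q_t(x\mid\Theta)].$$

**Regularity.** Even Hermite polynomials are bounded below, so every factor is at least $1/2$ for large $d$. They are eigenfunctions of Ornstein–Uhlenbeck noising. Hence $q_t\gamma$ and $q_t^c\gamma$ are exactly the noised versions of the probability densities $q_T\gamma$ and $q_T^c\gamma$. Their ratio is a posterior mean of $u_\omega$ and lies in $I$.

At time $T$, each factor is a positive polynomial with bounded coefficients and leading coefficient bounded below. Hence $|\partial^\alpha q_T|\le C_{\alpha,d}\,q_T$ for every multi-index $\alpha$. Mehler's formula gives

$$|\partial^\alpha q_t|\le C_{\alpha,d}\,e^{|\alpha|(t-T)}q_t,$$

and likewise for $q^c_t$. The pair is regular.

**Uniform expansions.** Start (1) at time zero from $q_0\gamma$. Given $\Theta$, the initial coordinates are independent and identically distributed. As $d\to\infty$, we have $\max_i|x_i|\le\log d$ with probability tending to one. Chebyshev's inequality gives

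$$\frac1d\sum_i\mathsf H(x_i)\mathsf H(x_i)^\top\to\mathrm{Id},\qquad \frac1d\sum_i\mathsf H'(x_i)\mathsf H'(x_i)^\top\to\Gamma \tag{D.2}$$

in probability.

Let $\mathbb E^a[\,\cdot\mid x]$ combine the two posterior expectations with coefficients $1-a$ and $a$. These coefficients are bounded because $L_t\in I$. The sampler is

$$\dot x_i=d^{-1/2}\,\mathbb E^a\!\left[\frac{\langle\Theta^t,\mathsf H'(x_i)\rangle}{1+d^{-1/2}\langle\Theta^t,\mathsf H(x_i)\rangle}\,\middle|\,x\right]. \tag{D.3}$$

While $|x_i|\le2\log d$, this velocity is at most $d^{-1/2}(\log d)^C$. Each coordinate therefore moves by at most $Td^{-1/2}(\log d)^C$, and (D.2) holds uniformly on $[0,T]$.

Define $y=e^{-\Gamma t}d^{-1/2}\sum_i\mathsf H(x_i)$. Expanding the logarithm and using (D.2) gives

$$\log q_t(x\mid\Theta)=\Theta^\top D_t^{-1}y-\tfrac12\Theta^\top D_t^{-1}\Theta+o_P(1), \tag{D.4}$$

uniformly in $t$ and $\Theta$. Up to a term independent of $\Theta$, the main term is the log-likelihood of the observation in Appendix D.2. The posterior means and likelihood ratios of the two models thus agree up to $o_P(1)$.

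**Convergence of the sampler.** Differentiating $y$ and using (D.2)–(D.4) yields, uniformly on $[0,T]$,

$$\dot y=\Gamma\big(\bar\Theta^a_t(y)-y\big)+o_P(1).$$

The limiting field is Lipschitz because $\Theta$ is bounded. By the central limit theorem conditional on $\Theta$, the initial value converges in law to $\Theta+\mathcal N(0,\mathrm{Id})$. Grönwall's inequality gives convergence of the guided evidence to that of (D.1).

**Convergence of the reference.** Given $\Theta$, the noising paths of the $d$ coordinates are independent and identically distributed. The mean of $y_t$ is exactly $\Theta$. The covariance of $y_t$ and $y_{t'}$ tends to

$$e^{-\Gamma(t+t'+|t-t'|)}=D_{\max(t,t')}.$$

The fourth moments of the Hermite summands are bounded, so the central limit theorem applies jointly at the start and the checkpoints. Expansion (D.4) holds at each of these times by the same moment estimates. The reference evidence therefore converges too. This proves Proposition 11. $\square$

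### D.4 Sufficiency in Theorem 1

Apply Proposition 7, Lemmas 8–10 and Proposition 11 in order, fixing each approximation before the next. This gives regular pairs whose profiles approach the prescribed pair when the sampler starts from $p_{t_*}$.

By Lemma 8 and boundedness, $\|L_{t_*}-1\|_{L^2(p_{t_*})}$ can be made arbitrarily small. By Lemma 5, starting from pure noise instead changes the trajectory law after $t_*$ by an arbitrarily small amount in total variation. $\square$

## E PROOFS OF THE CONSEQUENCES

**Corollary 2.** If $h$ is convex on $I$, then $\chi=0$ on $I$, and (5) forces $\theta_i=1$. For unguided DDIM, $h=1$, so (4) says that $U_i$ and $V_i$ have the same law. A finite sequence of integrable laws increases in convex order if and only if it is the sequence of marginals of a martingale (Strassen, 1965). $\square$

**Corollary 3.** Write $\nu=\operatorname{Law}(V)$ and $\alpha=h\cdot\operatorname{Law}(U)$. Under (4), the largest possible value of $\mathbb E\theta$ is the mass of $\nu\wedge\alpha$. It is attained by $\theta=\frac{d(\nu\wedge\alpha)}{d\nu}(V)$. This proves the characterization and the upper bound in (7).

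For the lower bound, fix $U$ and put $G=\min\{1,\mathbb E\chi(U)\}$. The function $h+\chi$ is convex and equals one at $1$, so $\alpha$ has mass at least $1-G$. Let $\nu$ consist of mass $G$ at $\min I$, together with the leftmost part of $\alpha$ of mass $1-G$. This pair is attainable, and

$$\nu(u<x)=\min\{1,\ G+\alpha(u<x)\}.$$

The set $\{u<x\}$ is open in $I$, so the portmanteau theorem gives the lower bound. $\square$

**Theorem 4.** By (3),

$$\mathbb E\chi(U)=\int_0^1\chi''(y)\,\mathbb E(y-U)_+\,dy+\int_1^\infty\chi''(y)\,\mathbb E(U-y)_+\,dy.$$

For positive $U$ of mean one, the two inner expectations are at most $y$ and $1$, respectively. The mean-one laws on $\{\delta,1/\delta\}$ approach both bounds as $\delta\to0$. Fatou's lemma and the substitution $y=e^z$ give

$$\sup_U\mathbb E\chi(U)=\int_0^\infty\min(y,1)\,h''(y)_-\,dy=B[a].$$

Finally,

$$0\le\mathbb E[h(U);U<e^{-k}]\le\sup_{z<-k}e^{\psi(z)}.$$

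Both bounds on $F(k)$ now follow from (7), after taking the supremum over $I$. Since $R$ is continuous, $B[a]=0$ if and only if $R\ge0$ everywhere. $\square$
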